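\documentclass[aps,pra,onecolumn,10pt,notitlepage]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem*{rem*}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\CS}{C_{\mathrm{SPAM}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Optimal learning of the structure of weak Pauli noise under SPAM errors}
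\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To correct or mitigate the noise of a quantum processor one needs to know which qubits tend to fail together. For Pauli noise on $n$ qubits described by a Gibbs measure with $r$-body interactions, Rouz\'e and Stilck Fran\c{c}a showed that this structure can be learned from $\mathcal{O}(\log n)$ queries to the channel, despite state preparation and measurement (SPAM) errors. The constant in their bound is doubly exponential in the interaction strength $\gamma$ per qubit and exponential in the inverse of the weakest interaction $\alpha$. It also grows exponentially with the inverse of the error rate $p$, so it is worst for the best devices.

We show that $e^{\mathcal{O}_r(\gamma)}\alpha^{-2}p^{-r}(1+s/p)^{r-1}\log n$ queries suffice, where $s$ is the SPAM error rate. The SPAM noise may be unknown and correlated, and no bound on the degree of the graph is needed. The protocol uses only single-qubit Clifford gates and $\widetilde{\mathcal{O}}(n^r)$ classical time. We prove that the joint dependence on $n$, $\alpha$, $p$ and $s$ is optimal, even if entangled inputs, entangled measurements and adaptivity are allowed, and we determine the optimal cost for every bound on the circuit depth. For graphs of bounded degree we also learn the coefficients, and we find that learning the channel to error $\epsilon$ in diamond norm takes $\Theta((1+s/p)^{r-1}\epsilon^{-2}n\log n)$ queries for large $n$.
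\end{abstract}

\maketitle

\section{Introduction}

Decoders and error mitigation schemes are only as good as the noise model they are given, and correlations between errors are the hardest part of that model to measure. Randomized compiling reduces the problem to Pauli channels~\cite{WE16}, but a general Pauli channel still takes exponentially many queries to learn~\cite{FOF25}. The task becomes tractable when the errors form a Markov random field on a known graph~\cite{FW20,HFW20}. Rouz\'e and Stilck Fran\c{c}a~\cite{RF23} removed the need to know the graph. They adapted the greedy algorithm of Bresler~\cite{Bre15} and of Hamilton, Koehler and Moitra~\cite{HKM17} to recover it from $\mathcal{O}(\log n)$ queries, with single-qubit Clifford gates and in the presence of state preparation and measurement (SPAM) errors.

That theorem settles the dependence on the number $n$ of qubits, but not on the noise itself. Let $\gamma$ be the total strength of the interactions at a qubit and $\alpha$ the strength of the weakest interaction to be found. The prefactor of $\log n$ in~\cite[Theorem 3]{RF23} is exponential in a parameter $L\ge\alpha^{-4}e^{4\gamma}$. Moreover, a small error rate $p$ per qubit acts as a strong external field, which is counted in $\gamma$ there and makes the prefactor exponential in a power of $1/p$. It has thus remained open what it costs to find correlations among rare errors, and how much of that cost is due to SPAM.

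In this work we answer both questions. We separate the error rate $p$ from the interactions, which involve at most $r$ qubits each. We write $s$ for the SPAM error rate and allow at most $k$ sequential queries in a circuit. For fixed $r$ and $\gamma$, the number of queries needed to learn the structure with probability $1-\delta$ is
\begin{equation}\label{eq:main}
\Theta\Big(\frac{\Lambda}{\alpha^2p^r}\log\frac n\delta\Big),
\qquad
\Lambda\coloneqq\frac{(1+s/p)^r}{\min\{k,\,1+s/p\}}
\end{equation}
(Theorems~\ref{thm:structure} and~\ref{thm:lower}). The constant in the upper bound is singly exponential in $\gamma$ and does not depend on the degree of the graph. For $p=s=k=1$ the model is that of~\cite{RF23}, and the prefactor $\exp(\Omega(\alpha^{-4}e^{4\gamma}))$ becomes $e^{\mathcal{O}_r(\gamma)}\alpha^{-2}$. For weak noise, the cost scales as $p^{-r}$ without SPAM. With SPAM of constant strength it scales as $p^{-2r}$ at depth one and as $p^{1-2r}$ at unrestricted depth. Intuitively, $t$ repetitions of the channel raise the signal of an $r$-body interaction to $t\alpha p^r$, and this signal competes with accidental coincidences of probability $(s+tp)^r$. The same factor $\Lambda$ governs learning in diamond norm on graphs of bounded degree. There we replace the bound $\widetilde{\mathcal{O}}(n^r\epsilon^{-2})$ of~\cite{RF23} by the optimal $\Theta(\Lambda\epsilon^{-2}n\log n)$, with efficient postprocessing when $p$ is below a constant.

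For classical samples, bounds that are singly exponential in $\gamma$ were obtained by interaction screening~\cite{VMLC16,VML20} and by multiplicative weights~\cite{KM17}. Closest to our setting, Goel, Kane and Klivans~\cite{GKK19} learn Ising models from independently corrupted samples, and Jayakumar et al.~\cite{JSVLM26} learn them from estimates of low-order moments. Both works treat pairwise interactions, scale as $\alpha^{-4}$, and count external fields in $\gamma$. We share with~\cite{JSVLM26} the idea of expanding an exponential loss in moments. On the quantum side, population recovery estimates individual Pauli error rates~\cite{FO21,OS25}, and recent work learns noise whose generator is local~\cite{BAT26,MBFR26,LTW26}, which is a different model from conditional independence.

Our experiment is essentially that of~\cite{RF23}, and the use of long sequences to amplify small errors comes from randomized benchmarking~\cite{HHFFW19,FW20}. The analysis has two new ingredients. The first is an estimator for the probability of an error pattern whose precision improves with the rarity of the pattern, even after the SPAM noise has been divided out. The second is a proof that a single regression per qubit and error type remains accurate after conditioning on any pattern of at most $r-1$ further errors, however unlikely. It uses a particle-removal argument in the spirit of the Kirkwood--Salsburg equations~\cite{Rue69}. We combine these with the variational loss of Nguyen, Wainwright and Jordan~\cite{NWJ10} and with a bias correction of the kind used in debiased machine learning~\cite{CCD18}, which yields the rate $\alpha^{-2}$.

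\section{Preliminaries}

Let $\PP_n=\{I,X,Y,Z\}^n$ be the group of Pauli strings modulo phases, whose identity we also call $I$. A string $Q$ has support $\supp Q$ and weight $w(Q)=|\supp Q|$. For $A\subseteq[n]$, the string $Q_A$ agrees with $Q$ on $A$ and with $I$ elsewhere. We write $Q\preceq P$ if $Q=P_A$ for some $A$. We set $P.Q=0$ if $P$ and $Q$ commute and $P.Q=1$ otherwise, and $\chi_Q(P)=(-1)^{P.Q}$.

The unknown channel is $\cP(\rho)=\sum_P\mu(P)P\rho P$, and $\E$ denotes expectation under the distribution $\mu$. The eigenvalue of $\cP$ on $Q$ is $\lambda_Q=\E[\chi_Q]$. Composition of Pauli channels corresponds to convolution of their distributions. The diamond distance between two Pauli channels equals the $\ell_1$ distance between their distributions~\cite{MGE12}.

Since errors are rare, we expand functions in indicators of error patterns rather than in characters. Let
\[
e_Q(P)\coloneqq\mathbf 1[Q\preceq P],\qquad m_Q\coloneqq\E[e_Q],\qquad \iota_S(P)\coloneqq\mathbf 1[P_S=I].
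\]
By M\"obius inversion, every $f:\PP_n\to\mathbb R$ has a unique expansion
\begin{equation}\label{eq:mobius}
f=\sum_Qf_Qe_Q,\qquad f_Q=\sum_{A\subseteq\supp Q}(-1)^{w(Q)-|A|}f(Q_A).
\end{equation}
We write $f^{(j)}$ for the part with $w(Q)=j$. The degree of $f$ is the largest $j$ with $f^{(j)}\neq0$. For $K\ge1$ put
\[
\|f\|_K\coloneqq\sum_QK^{w(Q)}|f_Q|,\qquad\|f\|\coloneqq\sum_Q|f_Q|.
\]
A product $e_Qe_{Q'}$ is either zero or a basis function with support $\supp Q\cup\supp Q'$. Hence these norms are submultiplicative. They dominate the supremum norm and do not increase when some arguments of $f$ are fixed. Note that $\|\iota_S\|_K=(1+3K)^{|S|}$, and that $\|e^f\|_K\le\exp(K^r\|f\|)$ if $f$ has degree at most $r$.

Let $n\ge r\ge2$ and $p\in(0,1]$. We assume that
\begin{equation}\label{eq:gibbs}
\mu(P)\propto p^{w(P)}e^{\cE(P)},\qquad \cE=\sum_{h\in H}\theta^h=\sum_Q\theta_Qe_Q,
\end{equation}
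where $H$ is an unknown family of subsets of $[n]$ of size at most $r$, and the potential $\theta^h$ depends only on the qubits in $h$. The constant $\theta_I$ plays no role. The conditional independence graph $G$ joins two qubits if they lie in a common hyperedge. We use the following conditions, with $\gamma\ge1\ge\alpha>0$.
\begin{itemize}
\item[(a)] For every qubit $u$, $\sum_{h\ni u}\|\theta^h\|_\infty\le\gamma$.
\item[(b)] Every maximal hyperedge with at least two qubits is the support of a string $Q$ with $|\theta_Q|\ge\alpha$.
\end{itemize}
For $p=1$ this covers the model of~\cite{RF23}, with the same $\gamma$. Indeed, suppose that the potentials are centered in each variable, as in~\cite{HKM17}. For maximal $h$ we then have $\theta^h(P)=\sum_{\supp Q=h}\theta_Q\prod_{i\in h}(\mathbf 1[P_i=Q_i]-\frac14)$, so their condition $\|\theta^h\|_\infty\ge\alpha$ gives (b) with $(4/5)^r\alpha$. The rate $p$ needs to be known, and to be the same for all qubits, only up to a constant factor, since such factors can be moved into one-body potentials.

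Throughout, $x\lesssim y$ means $x\le e^{c_r\gamma}y$ for a constant $c_r$ that depends only on $r$. By~\eqref{eq:mobius} we have $\|\theta^h\|\le7^r\|\theta^h\|_\infty$, so (a) gives
\begin{equation}\label{eq:width}
\sum_{Q:\,u\in\supp Q}|\theta_Q|\le R\coloneqq7^r\gamma\qquad\text{for all }u.
\end{equation}
Given a set $S$, a string $Q$ supported in $S$ and a string $z$ on $\overline S=[n]\setminus S$, let $(Q,z)$ be the string that equals $Q$ on $S$ and $z$ on $\overline S$. Then
\begin{equation}\label{eq:ratio}
\mu(Q,z)=p^{w(Q)}e^{F_Q(z)}\mu(I,z),\qquad F_Q(z)\coloneqq\cE(Q,z)-\cE(I,z),\qquad\|F_Q\|\le w(Q)R.
\end{equation}
Applying this to one qubit at a time gives, with $\bar p\coloneqq3e^Rp$,
\begin{equation}\label{eq:rare}
\mu(P_i\ne I\text{ for all }i\in S)\le\bar p^{\,|S|},\qquad\E[\iota_S]\ge(1+3e^R)^{-|S|}.
\end{equation}
We abbreviate $c_0\coloneqq(1+3e^R)^{-r}$.

We take the SPAM model from~\cite{RF23}. An unknown channel $\Phi_1$ acts after each state preparation and an unknown channel $\Phi_2$ acts before each measurement. Both are independent of the circuit. Let $C_Q\coloneqq4^{-n}\tr(Q\Phi_1(Q))\tr(Q\Phi_2(Q))$. These are the eigenvalues of the composition of the Pauli twirls of $\Phi_1$ and $\Phi_2$. That composition is a Pauli channel, and we call its distribution $\sigma$. For some $\CS\in(0,1]$ and $s\in[0,1]$ we assume:
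\begin{itemize}
\item[(c)] $|C_Q|\ge\CS\,2^{-w(Q)}$ whenever $w(Q)\le w_*$, with $w_*$ as in Proposition~\ref{prop:patterns}.
\item[(d)] $\sigma(P_i\ne I\text{ for all }i\in S)\le s^{|S|}$ whenever $|S|\le r$.
\end{itemize}
Condition (c) is the hypothesis of~\cite{RF23}, weakened by the factor $2^{-w(Q)}$. For structure learning we need it up to weight $\mathcal{O}_r(\gamma+\log\frac1{\alpha p})$, compared with $r+L$ there. Condition (d) always holds with $s=1$, and only serves to profit from weaker SPAM. For example, independent depolarizing errors of probability $s\le3/8$ satisfy both conditions at all weights with $\CS=1$.

Conditions (a), (c) and (d) are in force from now on, and their parameters are known to the learner. A query is one use of $\cP$. The depth of a circuit is the number of queries it makes, and it may not exceed $k\in\mathbb N\cup\{\infty\}$. Running times count arithmetic operations in expectation, and $\poly$ denotes a polynomial of absolute degree. The following statement is all that we need from the experiment.

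\begin{prop}[proved in the appendix]\label{prop:patterns}
There is a constant $K\ge2$, depending only on $r$, with the following property. Let $0<\eta\le p^{r/2}$ and $w_*=\lceil2\log_2(1/\eta)\rceil$. There is a nonadaptive experiment of depth at most $k$, with single-qubit Clifford gates and no auxiliary qubits, whose number $T$ of queries satisfies
\begin{equation}\label{eq:T}
\frac1{\eta^2}\log\frac n\delta\le T\lesssim\frac{\Lambda}{\CS^2\,\eta^2}\log\frac n\delta .
\end{equation}
Its outcomes determine numbers $\widehat m_Q\in[0,1]$, each computable in time $\poly(T)$, such that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:oracle}
|\widehat m_Q-m_Q|\le\eta\,K^{w(Q)}p^{\min\{w(Q),r\}/2}\qquad\text{for all }Q\in\PP_n.
\end{equation}
The bound for a given $Q$ uses {\rm(c)} only up to weight $\min\{w(Q),w_*\}$.
\end{prop}

For $w(Q)\le r$, this is the precision that about $\eta^{-2}$ noiseless samples from $\mu$ would give. So $\Lambda$ can be read as the number of queries that one such sample costs.

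From now on we assume that~\eqref{eq:oracle} holds, and we define the linear functional $\hE[f]\coloneqq\sum_Qf_Q\widehat m_Q$. It need not be positive, but it satisfies $|\hE[f]|\le\|f\|$ and
\begin{equation}\label{eq:functional}
\big|\hE[e_Qf]-\E[e_Qf]\big|\le K^r\eta\,p^{w(Q)/2}\|f\|_K\qquad\text{if }w(Q)\le r.
\end{equation}

\section{Learning the hypergraph of correlations}

We detect hyperedges through discrete derivatives of $\cE$. For a string $Q$ with support $S$, let
\[
\partial_Qf(z)\coloneqq\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(Q_A,z),
\]
which is a function of the qubits outside $S$. Checking on basis functions gives
\begin{equation}\label{eq:derivative}
\partial_Qf=\sum_{Q'\succeq Q}f_{Q'}\,e_{Q'_{\overline S}}.
\end{equation}
The quantity we estimate is
\begin{equation}\label{eq:tau}
\tau_Q\coloneqq\E[\iota_S\,\partial_Q\cE]=\sum_{Q'\succeq Q}c_{Q,Q'}\theta_{Q'},\qquad c_{Q,Q'}\coloneqq\E\big[\iota_S\,e_{Q'_{\overline S}}\big].
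\end{equation}
It vanishes if no hyperedge contains $S$. If $S$ is a maximal hyperedge, then $|\tau_Q|\ge c_0|\theta_Q|$ by~\eqref{eq:rare}.

The estimate is built in two stages. In the first, we fit the log-odds of each error $a\in\{X,Y,Z\}$ on each qubit $u$,
\[
\phi_{u,a}(y)\coloneqq\cE(a,y)-\cE(I,y),
\]
where $y$ is a string on $[n]\setminus\{u\}$. This function has degree at most $r-1$ and norm at most $R$. Let $\cK_u$ be the convex set of functions $\psi$ of $y$ that have degree at most $r-1$ and satisfy $\|\psi^{(j)}\|\le2R$ for each $j$. It is important that each degree has its own constraint, and that $\phi_{u,a}$ meets it with room to spare. With $e_{u,a}(P)=\mathbf 1[P_u=a]$ and $\iota_u=\iota_{\{u\}}$, we use the following loss, which has the form proposed in~\cite{NWJ10}, and its directional derivative:
\[
\cL_{u,a}(\psi)\coloneqq\hE\big[\iota_ue^\psi-p^{-1}e_{u,a}\psi\big],\qquad
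\nabla\cL_{u,a}(\psi)[f]=\hE\big[(\iota_ue^\psi-p^{-1}e_{u,a})f\big].
\]
The loss need not be convex, but we do not need a minimizer. We call $\psi\in\cK_u$ \emph{stationary} if
\begin{equation}\label{eq:stationary}
\nabla\cL_{u,a}(\psi)[\psi-\psi']\le\eta^2\qquad\text{for all }\psi'\in\cK_u.
\end{equation}

In the second stage we remove the bias of the fits $\psi_{u,a}$. Let $Q$ have support $S$ and let $A\subseteq S$. Inserting the errors one at a time gives $F_{Q_A}(z)=\sum_{u\in A}\phi_{u,Q_u}(Q_{A_{<u}},z)$, where $A_{<u}=\{v\in A:v<u\}$. Let $\widehat F_{Q_A}$ be the same sum with $\psi$ in place of $\phi$, and set
\begin{equation}\label{eq:tauhat}
\widehat\tau_Q\coloneqq\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\hE\Big[\iota_S\big(\widehat F_{Q_A}-1\big)+p^{-|A|}e_{Q_A}\iota_{S\setminus A}\,e^{-\widehat F_{Q_A}}\Big].
\end{equation}

\begin{alg}[HypergraphLearning]\label{alg:structure}
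The input is the data of Proposition~\ref{prop:patterns}.
\begin{enumerate}
\item For every $u$ and $a$, find a stationary point $\psi_{u,a}$ of $\cL_{u,a}$.
\item For every $Q$ with $1\le w(Q)\le r$, evaluate $\widehat\tau_Q$ to additive error $\eta$.
\item Mark $\supp Q$ whenever $w(Q)\ge2$ and $|\widehat\tau_Q|>c_0\alpha/2$. Return the maximal marked sets.
\end{enumerate}
\end{alg}

We first check that the algorithm is efficient. Step 1 uses the Frank--Wolfe method, with its standard analysis for nonconvex functions~\cite{LJ16}.

\begin{lemma}\label{lem:time}
Steps 1 and 2 can be carried out in time $\lesssim n^r\poly(T)$, with failure probability at most $\delta/2$.
\end{lemma}

\begin{proof}
Given the lists of nonzero coefficients of two functions $f$ and $g$, we evaluate $\hE[fe^g]$ by sampling. Draw $j$ from the Poisson distribution with mean $\|g\|$. Draw $Q_0$ with probability $|f_{Q_0}|/\|f\|$, and draw $Q_1,\dots,Q_j$ independently with probabilities $|g_{Q_i}|/\|g\|$. The number
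\[
\|f\|e^{\|g\|}\operatorname{sign}(f_{Q_0}g_{Q_1}\cdots g_{Q_j})\,\hE[e_{Q_0}\cdots e_{Q_j}]
\]
has mean $\hE[fe^g]$ and modulus at most $\|f\|e^{\|g\|}$, and it involves at most one $\widehat m_Q$. In all our evaluations $\|f\|e^{\|g\|}\lesssim p^{-r}\le\eta^{-2}$, and the required accuracy is $\gtrsim\eta^2$. By Hoeffding's inequality and~\eqref{eq:T}, each evaluation takes time $\lesssim\poly(T)$, with a failure probability small enough for a union bound over all of them.

For step 1, start from $\psi=0$. In each iteration, evaluate the $\mathcal{O}_r(n^{r-1})$ numbers $\nabla\cL_{u,a}(\psi)[e_Q]$ to error $\eta^2/(16rR)$. As $\|\psi-\psi'\|\le4rR$, this gives the left side of~\eqref{eq:stationary} to error $\eta^2/4$ for all $\psi'\in\cK_u$. The estimate is maximized by a $\psi'$ with one term in each degree. If the maximum is at most $3\eta^2/4$, then $\psi$ is stationary and we stop. Otherwise $\nabla\cL_{u,a}(\psi)[\psi-\psi']\ge\eta^2/2$. The second derivative of $\cL_{u,a}$ along the segment from $\psi$ to $\psi'$ is at most $C=4(4rR)^2e^{2rR}$ in modulus. So replacing $\psi$ by $\psi+\frac{\eta^2}{2C}(\psi'-\psi)$ lowers the loss by at least $\eta^4/(8C)$. Since $|\cL_{u,a}|\lesssim1/p\le1/\eta$ on $\cK_u$, there are $\lesssim\eta^{-5}$ iterations, and each adds at most $r$ terms to $\psi$. There are $3n$ pairs $(u,a)$, and step 2 takes $\mathcal{O}_r(n^r)$ further evaluations.
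\end{proof}

The loss is dominated by configurations with no error near $u$. A bound on the mean square error of $\psi_{u,a}$ would therefore lose a power of $p$ when we condition on several errors. The next lemma shows that no such loss occurs.

\begin{lemma}\label{lem:conditional}
Let $\psi$ be a stationary point of $\cL_{u,a}$. For every $Q$ on $[n]\setminus\{u\}$ with $w(Q)\le r-1$,
\[
\E\big[\iota_u\,e_Q\,(\psi-\phi_{u,a})^2\big]\lesssim\eta\,p^{(w(Q)-1)/2}.
\]
\end{lemma}

\begin{proof}
In this proof all strings and functions live on $[n]\setminus\{u\}$. Write
\[
\phi=\phi_{u,a},\qquad\Delta=\psi-\phi,\qquad W=\int_0^1e^{\phi+t\Delta}\,dt,\qquad\langle f\rangle=\E[\iota_uf],\qquad\epsilon_j=\eta\,p^{(j-1)/2}.
\]
Then $e^\psi-e^\phi=W\Delta$. We have $\|\Delta\|\lesssim1$ and $\|W\|\le e^{2rR}$, and $W\ge e^{-2rR}$ pointwise.

\emph{Step 1: consequences of stationarity.} By~\eqref{eq:ratio}, $p^{-1}\E[e_{u,a}f]=\langle e^\phi f\rangle$. So replacing $\hE$ by $\E$ turns $\nabla\cL_{u,a}(\psi)[f]$ into $\langle W\Delta f\rangle$. If $f=f^{(j)}$ with $j\le r-1$, then by~\eqref{eq:functional} this replacement changes the value by
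\[
\lesssim\big(\eta p^{j/2}+p^{-1}\eta p^{(j+1)/2}\big)\|f\|\lesssim\epsilon_j\|f\|.
\]
Let $w(Q)=j\le r-1$. Both functions $\psi'=\psi-\Delta^{(j)}\pm Re_Q$ belong to $\cK_u$, and $\eta^2\le\epsilon_j$. Hence~\eqref{eq:stationary} gives
\begin{equation}\label{eq:block}
\langle W\Delta\,\Delta^{(j)}\rangle+R\,|\langle W\Delta\,e_Q\rangle|\lesssim\epsilon_j.
\end{equation}
Dropping the second term and summing over $j$ gives
\begin{equation}\label{eq:unconditional}
\langle\Delta^2\rangle\lesssim\langle W\Delta^2\rangle\lesssim\epsilon_0.
\end{equation}
To do better for small $p$, we will bound
\[
M\coloneqq\max_Q\ p^{-\min\{w(Q),r\}/2}\,|\langle\Delta\,e_Q\rangle|,
\]
where the maximum runs over strings of all weights. Expanding any $f$ in the basis shows that
\begin{equation}\label{eq:M}
|\langle\Delta\,e_Qf\rangle|\le Mp^{w(Q)/2}\|f\|\qquad\text{if }w(Q)\le r.
\end{equation}

\emph{Step 2: removing errors.} We claim that for every $f$ and every $Q$ of weight $j\le r$,
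\begin{equation}\label{eq:removal}
|\langle e_Q(\Delta-\partial_Q\Delta)f\rangle|\lesssim Mp^{(j+1)/2}\|f\|.
\end{equation}
Let $S=\supp Q$ and let $z$ be the configuration outside $S\cup\{u\}$. Where $e_Q=1$, the function $\Delta-\partial_Q\Delta$ is a signed sum of the terms $\Delta(Q_A,z)$ with $A\subsetneq S$. For each of them, we use~\eqref{eq:ratio} on the set $S\cup\{u\}$ to delete the errors on $S\setminus A$:
\[
\big\langle e_Q\,\Delta(Q_A,\cdot)\,f\big\rangle=p^{j-|A|}\,\big\langle\Delta\;e_{Q_A}\;\iota_{S\setminus A}\,f(Q,\cdot)\,e^{F_Q-F_{Q_A}}\big\rangle.
\]
The product of the last three factors has norm at most $4^re^{2rR}\|f\|$. By~\eqref{eq:M}, the term is $\lesssim Mp^{j-|A|/2}\|f\|$ in modulus. Since $|A|\le j-1$, this proves~\eqref{eq:removal}.

\emph{Step 3: weights at least $r$.} Let $w(Q')\ge r$ and choose $Q\preceq Q'$ of weight $r$. Then $\partial_Q\Delta=0$, because $\Delta$ has degree at most $r-1$. Taking $f=e_{Q'}$ in~\eqref{eq:removal} gives
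\begin{equation}\label{eq:high}
|\langle\Delta\,e_{Q'}\rangle|\lesssim Mp^{(r+1)/2}.
\end{equation}

\emph{Step 4: weights below $r$.} Let $j\le r-1$. We show that the first term of~\eqref{eq:block} cannot be very negative. By~\eqref{eq:derivative},
\[
\sum_{w(Q)=j}e_Q\,\partial_Q\Delta=\sum_{i\ge j}\binom ij\Delta^{(i)},\qquad\sum_{w(Q)=j}\|\partial_Q\Delta\|\le2^r\|\Delta\|.
\]
Therefore
\[
\langle W\Delta\,\Delta^{(j)}\rangle=\sum_{w(Q)=j}\big\langle We_Q(\partial_Q\Delta)^2\big\rangle+\sum_{w(Q)=j}\big\langle e_Q(\Delta-\partial_Q\Delta)\,W\partial_Q\Delta\big\rangle-\sum_{i>j}\binom ij\langle W\Delta\,\Delta^{(i)}\rangle.
\]
The first sum is nonnegative. The second and third are $\lesssim Mp^{(j+1)/2}$ in modulus, by~\eqref{eq:removal} and~\eqref{eq:M} respectively. So~\eqref{eq:block} gives $|\langle W\Delta\,e_Q\rangle|\lesssim\epsilon_j+Mp^{(j+1)/2}$ for every $Q$ of weight $j$.

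Next we remove $W$. The coefficient of $e_Q$ in $We_Q$ is $\sum_{Q'\preceq Q}W_{Q'}=W(Q)\ge e^{-2rR}$. All other terms of $We_Q$ have weight at least $j+1$, and their total norm is at most $\|W\|$. By the definition of $M$ we conclude that
\begin{equation}\label{eq:low}
|\langle\Delta\,e_Q\rangle|\lesssim\epsilon_j+Mp^{(j+1)/2}.
\end{equation}

\emph{Step 5: conclusion.} As $\epsilon_j=\epsilon_0p^{j/2}$, the bounds~\eqref{eq:high} and~\eqref{eq:low} give $M\le C(\epsilon_0+\sqrt p\,M)$ for some $C\lesssim1$. If $C\sqrt p\le1/2$, then $M\le2C\epsilon_0$, and the lemma follows from~\eqref{eq:M} with $f=\Delta$. Otherwise $p^{-r/2}\le(2C)^r\lesssim1$, and the lemma follows from~\eqref{eq:unconditional}.
\end{proof}

Lemma~\ref{lem:conditional} bounds the \emph{square} of the error of the fit by a multiple of $\eta$. Reading the coefficients off $\psi_{u,a}$ would thus lead to a cost proportional to $\alpha^{-4}$. The estimator~\eqref{eq:tauhat} avoids this, because the error of the fit enters it only at second order.

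\begin{lemma}\label{lem:debias}
There is $1\le C_1\lesssim1$ such that the values computed in step 2 satisfy $|\widehat\tau_Q-\tau_Q|\le C_1\eta\,p^{-w(Q)/2}$.
\end{lemma}

\begin{proof}
Let $S=\supp Q$ and $w=|S|\ge1$. We have $\tau_Q=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\E[\iota_SF_{Q_A}]$, and we compare this with~\eqref{eq:tauhat} term by term. Fix $A$ and write $F=F_{Q_A}$ and $\widehat F=\widehat F_{Q_A}$. Both have degree less than $r$ and norm at most $2r^2R$.

By~\eqref{eq:functional}, replacing $\hE$ by $\E$ changes the term of~\eqref{eq:tauhat} by $\lesssim\eta+p^{-|A|}\eta p^{|A|/2}\lesssim\eta p^{-w/2}$. By~\eqref{eq:ratio}, the term then becomes
\[
\E\big[\iota_S\big(\widehat F-1+e^{F-\widehat F}\big)\big]=\E[\iota_SF]+\E\big[\iota_S\big(e^{F-\widehat F}-1-(F-\widehat F)\big)\big].
\]
The last expectation is nonnegative and $\lesssim\E[\iota_S(F-\widehat F)^2]$. Now $\widehat F-F$ is a sum of at most $r$ functions $\Delta(Q_B,\cdot)$, where $\Delta=\psi_{u,Q_u}-\phi_{u,Q_u}$, $u\in A$ and $B\subseteq S\setminus\{u\}$. For each of them, \eqref{eq:ratio} and Lemma~\ref{lem:conditional} give
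\[
\E\big[\iota_S\,\Delta(Q_B,\cdot)^2\big]\lesssim p^{-|B|}\,\E\big[e_{Q_B}\iota_{S\setminus B}\,\Delta^2\big]\le p^{-|B|}\,\E\big[\iota_ue_{Q_B}\Delta^2\big]\lesssim\eta\,p^{-(|B|+1)/2}\le\eta\,p^{-w/2}.
\]
Summing over $A$ and adding the evaluation error $\eta$ completes the proof.
\end{proof}

We can now state our main result.

\begin{thm}\label{thm:structure}
Under conditions {\rm(a)--(d)}, with probability at least $1-\delta$, Algorithm~\ref{alg:structure} returns exactly the maximal hyperedges with at least two qubits, and hence the graph $G$. It uses
\begin{equation}\label{eq:structure}
T\le\frac{e^{c_r\gamma}}{\CS^2\,\alpha^2p^r}\cdot\frac{(1+s/p)^r}{\min\{k,1+s/p\}}\cdot\log\frac n\delta
\end{equation}
queries to $\cP$, where $c_r$ depends only on $r$. The circuits are nonadaptive, have depth at most $k$, and use single-qubit Clifford gates and no auxiliary qubits. The postprocessing takes time $\lesssim n^r\poly(T)$.
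\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:patterns} with $\eta=c_0\alpha p^{r/2}/(3C_1)$. By Lemmas~\ref{lem:time} and~\ref{lem:debias}, with probability $1-\delta$ all the $\widehat\tau_Q$ have error at most $c_0\alpha/3$. A set that lies in no hyperedge is then not marked, since $\tau_Q=0$ for all $Q$ with that support. A maximal hyperedge with at least two qubits is marked, since by (b) it supports a string with $|\tau_Q|\ge c_0\alpha$. So the maximal marked sets are exactly these hyperedges.
\end{proof}

Some exponential dependence on $\gamma$ is unavoidable, since it is needed for Ising models even with direct samples~\cite{SW12}. We have not optimized the constant $c_r$, and we make no claim that it is sharp.

\section{Learning the interaction coefficients}

We now drop condition (b) and assume instead that $G$ has degree at most $D\ge1$. The graph itself remains unknown. Equation~\eqref{eq:tau} is a triangular linear system for the coefficients $\theta_Q$, and we solve it starting from the largest weight. Let $\widehat c_{Q,Q'}$ be defined like $c_{Q,Q'}$ with $\hE$ in place of $\E$, except that $\widehat c_{Q,Q}$ is raised to $c_0$ if it is smaller. By~\eqref{eq:rare} and~\eqref{eq:functional}, $|\widehat c_{Q,Q'}-c_{Q,Q'}|\lesssim\eta$ whenever $w(Q')\le r$. The thresholds are
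\[
\rho_w\coloneqq C_2(C_2D)^{r-w}\,\eta\,p^{-w/2},
\]
where $1\le C_2\lesssim1$ is fixed in the proof below.

\begin{alg}[BackSubstitution]\label{alg:coefficients}
Run steps 1 and 2 of Algorithm~\ref{alg:structure}. Then, for $w=r,r-1,\dots,1$ and every $Q$ of weight $w$, set
\[
\widetilde\theta_Q=\frac1{\widehat c_{Q,Q}}\Big(\widehat\tau_Q-\sum_{Q'\succ Q,\ w(Q')\le r}\widehat c_{Q,Q'}\widehat\theta_{Q'}\Big),\qquad
\widehat\theta_Q=\operatorname{sign}(\widetilde\theta_Q)\max\big\{|\widetilde\theta_Q|-\rho_w,\,0\big\}.
\]
\end{alg}

\begin{thm}\label{thm:coefficients}
Let $0<\eta\le p^{r/2}$. With the number $T$ of queries in~\eqref{eq:T} and in time $\lesssim n^r\poly(T)$, Algorithm~\ref{alg:coefficients} returns, with probability at least $1-\delta$, estimates such that
\begin{equation}\label{eq:coefficients}
|\widehat\theta_Q|\le|\theta_Q|,\qquad|\widehat\theta_Q-\theta_Q|\le2\rho_{w(Q)}\lesssim D^{r-w(Q)}\,\eta\,p^{-w(Q)/2}
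\end{equation}
whenever $1\le w(Q)\le r$. In particular, all coefficients are learned to error $\epsilon\le1$ from $\lesssim D^{2r-2}\Lambda\,\CS^{-2}\epsilon^{-2}p^{-r}\log(n/\delta)$ queries.
\end{thm}

\begin{proof}
It suffices to show $|\widetilde\theta_Q-\theta_Q|\le\rho_{w(Q)}$, since the thresholding then gives~\eqref{eq:coefficients}. We use downward induction on $w=w(Q)$. By~\eqref{eq:tau},
\[
\widehat c_{Q,Q}(\widetilde\theta_Q-\theta_Q)=(\widehat\tau_Q-\tau_Q)+(c_{Q,Q}-\widehat c_{Q,Q})\theta_Q+\sum_{Q'\succ Q}(c_{Q,Q'}-\widehat c_{Q,Q'})\widehat\theta_{Q'}+\sum_{Q'\succ Q}c_{Q,Q'}(\theta_{Q'}-\widehat\theta_{Q'}).
\]
Lemma~\ref{lem:debias} bounds the first term. The next two are $\lesssim\eta$ in modulus, by~\eqref{eq:width} and because $|\widehat\theta_{Q'}|\le|\theta_{Q'}|$. In the last sum only strings with $\theta_{Q'}\ne0$ contribute. At most $(3D)^i$ of them have weight $w+i$, and for those $0\le c_{Q,Q'}\le\bar p^{\,i}$. Hence, for some $1\le C\lesssim1$ that does not depend on $C_2$,
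\[
|\widetilde\theta_Q-\theta_Q|\le C\Big(\eta p^{-w/2}+\sum_{i=1}^{r-w}(Dp)^i\rho_{w+i}\Big)\le rC\,(C_2D)^{r-w}\eta\,p^{-w/2}.
\]
This equals $\rho_w$ for $C_2=rC$. The substitution involves $\mathcal{O}_r(n^r)$ pairs $(Q,Q')$, so the running time follows from Lemma~\ref{lem:time}.
\end{proof}

For comparison, \cite[Theorem 4]{RF23} assumes that the hypergraph is known and has a prefactor exponential in $rD^{r+1}$.

We turn to the diamond norm. When $\mu$ has long-range order, small errors in many coefficients can add up coherently. We therefore distinguish two regimes, separated by the constant $p_*\coloneqq e^{-R}/(2rR)$.

\begin{cor}\label{cor:diamond}
Let $G$ have degree at most $D$, and let $\epsilon\le1$. With
\begin{equation}\label{eq:diamond}
T\lesssim\frac{\Lambda}{\CS^2}\Big(\frac{D^{2r-2}\,n}{\epsilon^2}+\frac1{p^r}\Big)\log\frac n\delta
\end{equation}
queries one can find, with probability at least $1-\delta$, a distribution of the form~\eqref{eq:gibbs} whose channel $\widehat\cP$ satisfies $\|\cP-\widehat\cP\|_\diamond\le\epsilon$. If $p\le p_*$, the postprocessing takes time $\lesssim n^r\poly(T)$. If $p>p_*$, it uses exhaustive search; time $\lesssim n^r\poly(T)$ is then achieved with $n^2$ in place of the factor $n$ in~\eqref{eq:diamond}.
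\end{cor}

\begin{proof}
Let $\mu'$ have the form~\eqref{eq:gibbs} with coefficients $\theta'_Q$ and pattern probabilities $m'_Q$. Put $f=\sum_{Q\neq I}(\theta_Q-\theta'_Q)e_Q$, and let $\mu_t$ have coefficients $t\theta+(1-t)\theta'$. Pinsker's inequality and differentiation in $t$ give
\begin{equation}\label{eq:pinsker}
\|\mu-\mu'\|_{\ell_1}^2\le\KL(\mu\|\mu')+\KL(\mu'\|\mu)=\sum_Q(\theta_Q-\theta'_Q)(m_Q-m'_Q)=\int_0^1\Var_{\mu_t}(f)\,dt.
\end{equation}
We will find $\theta'$ for which this is $\lesssim nD^{2r-2}\eta^2$. Then~\eqref{eq:diamond} follows by taking the largest $\eta\le p^{r/2}$ for which that bound is at most $\epsilon^2$. We use repeatedly that a qubit lies in the support of at most $3^wD^{w-1}$ strings of weight $w$ with $\theta_Q\ne0$.

Suppose first that $p\le p_*$, and take $\theta'=\widehat\theta$. By~\eqref{eq:coefficients}, every $\mu_t$ satisfies~\eqref{eq:width} and hence~\eqref{eq:rare}. Let $J_{uv}$ be the largest change, in total variation, of the conditional law of $P_u$ under $\mu_t$ when only $P_v$ is altered. This law is proportional to $(1,pe^{\phi_{u,X}},pe^{\phi_{u,Y}},pe^{\phi_{u,Z}})$, with the log-odds of $\mu_t$. So
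\[
J_{uv}\le pe^R\sum_{Q:\,u,v\in\supp Q}|\theta_Q|,\qquad\sum_{v\ne u}J_{uv}\le pe^RrR\le\tfrac12.
\]
Wu~\cite[Theorem 2.1]{Wu06} proved that if the matrix $J$ has spectral radius $\varrho<1$, then $(1-\varrho)\Var(f)$ is at most the sum over $u$ of the expected variance of $f$ conditioned on all sites other than $u$. In that conditional variance we may drop the terms of $f$ that do not involve $u$. The triangle inequality in $L^2(\mu_t)$, together with~\eqref{eq:rare} and~\eqref{eq:coefficients}, now gives
\[
\Var_{\mu_t}(f)\le2\sum_u\Big(\sum_{Q:\,u\in\supp Q}|\theta_Q-\widehat\theta_Q|\,\bar p^{\,w(Q)/2}\Big)^2\lesssim nD^{2r-2}\eta^2.
\]

Now let $p>p_*$. Search for coefficients $\theta'$ of order at most $r$, with a graph of degree at most $D$, such that for $1\le w(Q)\le r$,
\[
|\theta'_Q-\widehat\theta_Q|\le3\rho_{w(Q)},\qquad|m'_Q-\widehat m_Q|\le2K^r\eta\,p^{w(Q)/2}.
\]
The true coefficients satisfy these inequalities strictly, so a search over a fine enough grid succeeds. The sum over $Q$ in~\eqref{eq:pinsker} then has $\lesssim nD^{w-1}$ nonzero terms of weight $w$, each $\lesssim D^{r-w}\eta^2$, as required. Alternatively, take $\theta'=\widehat\theta$. Since $1/p\lesssim1$, we have $\Var_{\mu_t}(f)\le\|f\|^2\lesssim n^2D^{2r-2}\eta^2$, which proves the last claim.
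\end{proof}

We do not know whether~\eqref{eq:diamond} can be attained in polynomial time when $p>p_*$.

\begin{rem*}
Corollary~\ref{cor:diamond} uses (c) up to a weight that is logarithmic in $n/\epsilon$. If (b) also holds, as it does in~\cite{RF23}, then a weight independent of $n$ and $\epsilon$ suffices, at the price of a factor $e^{\mathcal{O}_r(\gamma D)}$. To see this, first learn $G$ by Theorem~\ref{thm:structure}, and set $\widehat\theta_Q=0$ unless $S=\supp Q$ is a clique. For a clique, pick $u\in S$ and let $U$ consist of $u$ and its neighbors. For $A\subseteq S\setminus\{u\}$ and $A'=A\cup\{u\}$, the Markov property gives
\[
\phi_{u,Q_u}(Q_A)=\log\frac{\E[e_{Q_{A'}}\iota_{U\setminus A'}]}{p\,\E[e_{Q_A}\iota_{U\setminus A}]}.
\]
By~\eqref{eq:ratio}, \eqref{eq:rare} and~\eqref{eq:functional}, $\hE$ estimates both expectations to relative error $e^{\mathcal{O}_r(\gamma D)}\eta p^{-w(Q)/2}$, using strings of weight at most $D+1$. By~\eqref{eq:mobius}, $\theta_Q$ is an alternating sum of these logarithms. Thresholding as in Algorithm~\ref{alg:coefficients} then gives~\eqref{eq:coefficients} up to the stated factor.
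\end{rem*}

\section{Lower bounds on the number of queries}

We prove lower bounds against a class of protocols that contains ours and that of~\cite{RF23}. In each run, the learner prepares any joint state of the $n$ qubits and a noiseless auxiliary system, after which $\Phi_1$ acts. The learner then makes $t\le k$ queries, interleaved with arbitrary layers of single-qubit Clifford gates. Finally $\Phi_2$ acts, and the learner performs any joint measurement. All choices, including $t$, may depend on the outcomes of earlier runs, and the total number of queries is at most $T$. Other operations between the queries of a run, such as error correction, are not covered.

\begin{thm}\label{thm:lower}
Let $r\ge2$, $p\in(0,1]$, $s\in[0,1]$ and $k\in\mathbb N\cup\{\infty\}$. The following bounds hold already for $\gamma=1$, $D=r-1$ and known, independent SPAM errors with $\CS=1$.
\begin{itemize}
\item[(i)] Let $n>r$, $\alpha\le1/2$ and $\delta\le1/3$. Learning $G$ with probability $1-\delta$ requires
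\[
T\ge\frac1{3\cdot36^r}\,\frac{\Lambda}{\alpha^2p^r}\log\frac n\delta.
\]
\item[(ii)] There are constants $n_r,\epsilon_0>0$ such that, for $n\ge n_rp^{-r}$ and $\epsilon\le\epsilon_0$, learning $\cP$ to diamond distance $\epsilon$ with probability $2/3$ requires $T=\Omega_r(\Lambda\,\epsilon^{-2}n\log n)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\Phi_2$ be the identity, and let $\Phi_1$ apply each of $X,Y,Z$ with probability $s/8$, independently on each qubit. Then $C_Q=(1-s/2)^{w(Q)}$, so (c) and (d) hold.

Put $\tilde p=p/(1+3p)\in[p/4,1/4]$, and let $\pi$ be the single-qubit distribution that gives mass $\tilde p$ to each of $X,Y,Z$. Its nontrivial eigenvalue is $\lambda=1-4\tilde p$. Let $g(X)=1$, $g(Y)=-1$ and $g(I)=g(Z)=0$, and put $g_h(P)=\prod_{i\in h}g(P_i)$. For $0<\kappa\le1/2$ and a family $H$ of disjoint $r$-sets, define
\[
\mu_H\coloneqq\pi^{\otimes n}Z_H,\qquad Z_H\coloneqq\prod_{h\in H}(1+\kappa g_h).
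\]
This is a probability distribution because $\E_\pi[g]=0$. It has the form~\eqref{eq:gibbs} with $\theta^h=\log(1+\kappa g_h)$. Condition (a) holds with $\gamma=1$. Condition (b) holds with $\alpha=\kappa$, since the string $YX\cdots X$ on $h$ has coefficient $\log(1-\kappa)$.

\emph{Information per query.} Let $\mathsf P_H$ be the law of all outcomes of the protocol under $\mu_H$. We claim that
\begin{equation}\label{eq:information}
\KL(\mathsf P_H\|\mathsf P_\emptyset)\le36^r\,T\,|H|\,\kappa^2p^r/\Lambda.
\end{equation}
Runs with $t=0$ do not depend on $H$. In a run with $t\ge1$, commute all errors to the end of the circuit. The run is then a known Clifford circuit followed by one random Pauli error, and by data processing we may reveal that error to the learner. Its law is a product over the hyperedges and the remaining qubits. Let $\nu_1$ and $\nu_0$ be its laws on one hyperedge $h\in H$, under $\mu_H$ and $\mu_\emptyset$ respectively.

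Put $v=(2\tilde p)^r$. A direct computation gives $\E_\pi[g\chi_a]=2\tilde p\,g(a)$ for all $a\in\PP_1$. So the eigenvalues of $\mu_H$ on $h$ are $\lambda^{w(Q)}+\kappa v\,g_h(Q)$. Those of weight $r$ have modulus at most $\lambda+2\tilde p=1-2\tilde p$. Single-qubit Clifford gates only permute $X,Y,Z$ on each qubit. Hence the eigenvalues of $\nu_1$ and $\nu_0$ agree below weight $r$, and each of the $3^r$ others differs by at most $t\kappa v(1-2\tilde p)^{t-1}$. Moreover $\nu_0\ge(q_t/4)^r$ pointwise, where $q_t=1-(1-s/2)\lambda^t$. Bounding the relative entropy by the $\chi^2$ divergence and using Parseval's identity, we get
\[
\KL(\nu_1\|\nu_0)\le(3/q_t)^r\,t^2\kappa^2v^2(1-2\tilde p)^{t-1}.
\]
We have $q_t\ge\max\{s/2,p\}\ge(s+p)/3$, and also $q_t\ge1-(1-2\tilde p)^t\ge2\tilde p\,t(1-2\tilde p)^{t-1}$. It follows that
\[
\frac{t(1-2\tilde p)^{t-1}}{q_t^r}\le\Big(\frac3{s+p}\Big)^{r-1}\min\Big\{\frac{3k}{s+p},\frac2p\Big\}\le\frac{3^r}{\Lambda p^r}.
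\]
As $v\le(2p)^r$, we obtain $\KL(\nu_1\|\nu_0)\le36^r\,t\,\kappa^2p^r/\Lambda$. Summing over hyperedges and applying the chain rule over the runs proves~\eqref{eq:information}.

\emph{Proof of (i).} Take $\kappa=\alpha$. Under $\mu_\emptyset$ the protocol returns a nonempty graph with probability at most $\delta$. There are at least $n$ sets $h$ of size $r$, so for one of them it returns the clique on $h$ with probability at most $\delta/n$. Under $\mu_{\{h\}}$ it does so with probability at least $2/3$. By data processing,
\[
\KL(\mathsf P_{\{h\}}\|\mathsf P_\emptyset)\ge\tfrac23\log(n/\delta)-\log2\ge\tfrac13\log(n/\delta),
\]
where we used $n/\delta\ge9$. Comparing with~\eqref{eq:information} gives the claim.

\emph{Proof of (ii).} We use a packing of matchings, as Koehler~\cite{Koe20} did for tree models. Let $n'=\lfloor n/r\rfloor$, and choose $n_r$ so that $n'\ge64$ and $n'v\ge1$. Fix $n'$ disjoint sets of size $r-1$ and $n'$ further qubits. Each bijection between the sets and the qubits defines a family $H$ of $n'$ disjoint $r$-sets. At most $2^{n'}\lfloor n'/2\rfloor!$ bijections agree with a given one in half of the places or more. A greedy choice therefore gives at least $(n'/8)^{n'/2}$ families such that $|H\setminus H'|\ge n'/2$ for any two of them.

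Let $0<\zeta\le1/4$ and set $\kappa^2=\zeta/(n'v)\le\zeta$. We show that these families give well separated channels. In the rest of the proof, $\E_0$ and the $L^j$ norms refer to $\mu_\emptyset$. Odd powers of $g_h$ have mean zero and positive even powers have mean $v$. Put $f=\sum_{h\in H\setminus H'}g_h$, so that $\|f\|_{L^2}^2=v|H\setminus H'|$ and $\E_0[Z_Hf]=\kappa v|H\setminus H'|$. Also $\E_0[Z_{H'}f]=0$, because the marginal of $\mu_{H'}$ on an $r$-set outside $H'$ is $\pi^{\otimes r}$. The Cauchy--Schwarz inequality gives
\[
\|Z_H-Z_{H'}\|_{L^2}^2\ge\kappa^2v|H\setminus H'|\ge\zeta/2.
\]
Next,
\[
\E_0[Z_H^2]=(1+\kappa^2v)^{n'}\le e^\zeta,\quad
\E_0[Z_H^3]=(1+3\kappa^2v)^{n'}\ge1+3\zeta,\quad
\E_0[Z_H^4]=(1+6\kappa^2v+\kappa^4v)^{n'}\le e^{6\zeta+\zeta^2}.
\]
Hence $\E_0[(Z_H-1)^4]\le e^{6\zeta+\zeta^2}-4(1+3\zeta)+6e^\zeta-3=\mathcal{O}(\zeta^2)$, and likewise for $H'$. By H\"older's inequality,
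\[
\|\mu_H-\mu_{H'}\|_{\ell_1}=\|Z_H-Z_{H'}\|_{L^1}\ge\frac{\|Z_H-Z_{H'}\|_{L^2}^3}{\|Z_H-Z_{H'}\|_{L^4}^2}\ge c\sqrt\zeta
\]
for an absolute constant $c>0$. Take $\epsilon_0=c/6$ and $\zeta=(3\epsilon/c)^2$. An estimate within diamond distance $\epsilon$ then identifies $H$. For $H$ uniform in the packing, the mutual information between $H$ and the outcomes is at most $\max_H\KL(\mathsf P_H\|\mathsf P_\emptyset)$. Fano's inequality, \eqref{eq:information} and $v\ge(p/2)^r$ give
\[
\frac{n'}3\log\frac{n'}8-\log2\le\frac{36^r\,T\,n'\kappa^2p^r}{\Lambda}\le\frac{72^r\,T\zeta}{\Lambda},
\]
which proves (ii).
\end{proof}

Theorems~\ref{thm:structure} and~\ref{thm:lower} together establish~\eqref{eq:main}. They also show that circuits of depth of order $1+s/p$ are both necessary and sufficient to reach the smallest possible number of queries.

\appendix

\section{SPAM robust estimation of rare error patterns}

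This appendix proves Proposition~\ref{prop:patterns}. The probability $m_Q$ is an alternating sum of eigenvalues, most of which cancels when errors are rare. Adding up the errors of the eigenvalues would ignore this cancellation and give the wrong dependence on $s$. We show that the cancellation survives when we divide by the SPAM coefficients and take roots.

A run of depth $t$ proceeds as follows. Draw $B\in\{X,Y,Z\}^n$ and $U,V\in\PP_n$ uniformly and independently. Prepare the product state $U|B\rangle$, where $|B\rangle$ is the common $+1$ eigenstate of the $B_i$. After $\Phi_1$ has acted, apply $V$ and then $\cP^t$. After $\Phi_2$ has acted, measure each $B_i$, with outcome $(-1)^{o_i}$. Record $B$ and the bits
\[
x_i=o_i\oplus(B_i.U_i)\oplus(B_i.V_i).
\]
This is the circuit of~\cite{RF23} with one Pauli layer omitted. The next lemma restates their Proposition 6 in terms of bit flips, the point of view taken in~\cite{FO21}.

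\begin{lemma}\label{lem:circuit}
Conditioned on $B$, the string $x$ has the same law as $(B_i.P_i)_{i\in[n]}$ with $P\sim\sigma*\mu^{*t}$.
\end{lemma}

\begin{proof}
Let $A\subseteq[n]$ and $Q=B_A$. The expectation of $(-1)^{\sum_{i\in A}x_i}$ is the average over $U$ and $V$ of
\[
\chi_Q(U)\chi_Q(V)\,\tr\Big(Q\;\Phi_2\circ\cP^t\big(V\,\Phi_1(U|B\rangle\langle B|U)\,V\big)\Big).
\]
For any matrix $O$, the average of $\chi_Q(U)UOU$ is $2^{-n}\tr(QO)Q$. Using this for $U$ and then for $V$, the expectation equals $C_Q\lambda_Q^t$. This is also the mean of $\chi_Q$ under $\sigma*\mu^{*t}$. So the two laws on $\{0,1\}^n$ have the same Fourier coefficients.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:patterns}]
\emph{Parameters.} Set
\[
k_0=\max\big\{1,\lfloor\min\{k,s/\bar p\}\rfloor\big\},\qquad q=\min\{1,s+k_0\bar p\},\qquad\xi=\eta\,\CS\,k_0\,(p/q)^{r/2}.
\]
Then $\min\{k,1+s/p\}\lesssim k_0\le k$, and $k_0\bar p\le s\le1$ if $k_0\ge2$. Also $k_0p\le q\lesssim s+p$. Since $r\ge2$, it follows that $\xi\le\eta\le q^{r/2}$. We perform $N=\lceil\ell/\xi^2\rceil$ runs at each depth $t\in\{0,1,k_0\}$, where $\ell=\log(72n/\delta)$. The number of queries lies between $N$ and $2k_0N$, which gives~\eqref{eq:T}.

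We set $\widehat m_I=1$, and $\widehat m_Q=0$ if $w(Q)>w_*$. In the latter case~\eqref{eq:oracle} holds because its right side is at least $\eta^22^{w_*}\ge1$. Below, $w$ denotes the weight of $Q$, $S$ its support, and $\bar w=\min\{w,r\}$.

\emph{Raw estimates.} Let $d_Q(P)=\prod_{i\in S}(Q_i.P_i)$ indicate that $P$ anticommutes with $Q$ on every qubit of $S$. Then
\begin{equation}\label{eq:change}
\chi_Q=\sum_{A\subseteq S}(-2)^{|A|}d_{Q_A},\qquad d_Q=2^{-w}\sum_{A\subseteq S}(-1)^{|A|}\chi_{Q_A}.
\end{equation}
Let $\beta_t(Q)$ be the mean of $d_Q$ under $\sigma*\mu^{*t}$. Fix $\bar w$ qubits of $S$. For $d_Q$ to equal $1$, each of them must be hit by one of the $t+1$ independent errors. A union bound over the assignments of qubits to errors, with (d) and~\eqref{eq:rare}, gives $\beta_t(Q)\le(s+t\bar p)^{\bar w}$. Hence $\beta_t(Q)\le q^{\bar w}$ for $t\le k_0$.

Let $\widehat\beta_t(Q)$ be the empirical mean of $3^w\,\mathbf 1[B_S=Q,\ x_i=1\text{ for all }i\in S]$ over the runs of depth $t$. By Lemma~\ref{lem:circuit}, this variable has mean $\beta_t(Q)$ and variance at most $3^wq^{\bar w}$. For $w\ge1$, Bernstein's inequality shows that, except with probability $2e^{-w\ell}$,
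\begin{equation}\label{eq:bernstein}
|\widehat\beta_t(Q)-\beta_t(Q)|\le\sqrt{2w3^wq^{\bar w}}\;\xi+w3^w\xi^2\le6^w\xi\,q^{\bar w/2}.
\end{equation}
There are at most $(3n)^w$ strings of weight $w$. So~\eqref{eq:bernstein} holds for all $Q$ and all three depths, except with probability $6\sum_{w\ge1}(\delta/24)^w\le\delta/2$. We assume from now on that it does.

\emph{Removing the SPAM noise.} Fix $Q$ with $1\le w\le w_*$. We claim that $\E[d_Q]$ can be estimated to error
\begin{equation}\label{eq:target}
K_0^w\,\frac{\xi\,q^{\bar w/2}}{k_0\,\CS},\qquad K_0=104\,e^4\cdot52^r.
\end{equation}
Every function $y$ on the subsets of $S$ has a unique expansion $y(A)=\sum_{A'\subseteq A}y_{A'}$. Define
\[
\|y\|_*\coloneqq\sum_{A\subseteq S}|y_A|\,q^{-\min\{|A|,r\}/2}.
\]
Since $q\le1$, this norm dominates the supremum norm and is submultiplicative under pointwise products. By~\eqref{eq:change}, the function $y_t(A)=C_{Q_A}\lambda_{Q_A}^t$ has coefficients $(-2)^{|A|}\beta_t(Q_A)$. Let $\widehat y_t$ have coefficients $(-2)^{|A|}\widehat\beta_t(Q_A)$. The bounds above give
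\begin{equation}\label{eq:ynorm}
\|y_t-1\|_*\le3^w\sqrt q,\qquad\|\widehat y_t-y_t\|_*\le13^w\xi.
\end{equation}
We also have $\lambda_{Q_A}\ge1-2w\bar p$ by~\eqref{eq:rare}.

\emph{Case 1: $13^w\sqrt q\le1/4$.} As $\xi\le\sqrt q$, all the functions $y_t$ and $\widehat y_t$ lie in the ball $\|y-1\|_*\le1/2$. By its power series, the logarithm is $2$-Lipschitz on this ball and has norm at most $\log2$ there. Likewise, the exponential is $4$-Lipschitz on the ball of radius $2\log2$ around $0$. Therefore the map
\[
\Psi(y,y')=\exp\big((\log y-\log y')/k_0\big)
\]
satisfies
\[
\|\Psi(\widehat y_{k_0},\widehat y_0)-\Psi(y_{k_0},y_0)\|_*\le16\cdot13^w\xi/k_0.
\]
In this case $q<1$, so $\bar p\le q$ and all $\lambda_{Q_A}$ are positive. Thus $\Psi(y_{k_0},y_0)$ is the function $A\mapsto\lambda_{Q_A}$, whose coefficient at $S$ is $(-2)^w\E[d_Q]$. We estimate it by the same coefficient of $\Psi(\widehat y_{k_0},\widehat y_0)$. By the definition of the norm, the error is at most $16\cdot13^w\xi q^{\bar w/2}/k_0$, which is within~\eqref{eq:target}.

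\emph{Case 2: $13^w\sqrt q>1/4$.} Now $1\le52^{rw}q^{\bar w/2}$, so we can afford to estimate the eigenvalues one by one. If $k_0\ge2$ and $w\bar p\le1/4$, let $t=k_0$ and $\mathcal J=[1-2w\bar p,1]$. Otherwise let $t=1$ and $\mathcal J=[-1,1]$. Either way, the derivative of $\lambda\mapsto\lambda^t$ on $\mathcal J$ is at least $k_0e^{-4w}$. In the first situation this holds because $(1-2w\bar p)^{k_0}\ge e^{-4w\bar pk_0}\ge e^{-4w}$. In the second it holds because $k_0=1$ or $k_0\le1/\bar p<4w$.

For each $A\subseteq S$, let $\widehat\lambda\in\mathcal J$ minimize $|\widehat y_t(A)-\widehat y_0(A)\widehat\lambda^t|$. The true eigenvalue lies in $\mathcal J$, so by~\eqref{eq:ynorm} the minimum is at most $2\cdot13^w\xi$. Using~\eqref{eq:ynorm} once more, $|C_{Q_A}|\,|\lambda_{Q_A}^t-\widehat\lambda^t|\le4\cdot13^w\xi$. Condition (c) and the bound on the derivative give
\[
|\widehat\lambda-\lambda_{Q_A}|\le\frac{4\,(26e^4)^w\,\xi}{k_0\,\CS}.
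\]
By~\eqref{eq:change} we obtain $\E[d_Q]$ with the same error, which is again within~\eqref{eq:target}.

\emph{Passing to error patterns.} On one qubit, $e_X=\frac12(d_Y+d_Z-d_X)$, and similarly for $Y$ and $Z$. So $e_Q$ is a combination of the $3^w$ functions $d_{Q'}$ with $\supp Q'=S$, with coefficients $\pm2^{-w}$. Let $\widehat m_Q$ be the same combination of their estimates, clipped to $[0,1]$. With $K=2K_0$, and since $p\le q$,
\[
|\widehat m_Q-m_Q|\le K^w\,\eta\,(p/q)^{r/2}q^{\bar w/2}\le\eta\,K^wp^{\bar w/2}.
\]
This is~\eqref{eq:oracle}, and we have used (c) only for strings supported in $S$. Computing $\widehat m_Q$ takes $2^{\mathcal{O}(w)}N$ operations, which is $\poly(T)$ because $w\le w_*$.
\end{proof}

\end{document}
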